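# Steady-State Maps in Nonlinear Regulation: Exact Smoothness and Admissible Gaussian Process Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regulators learn the map that recovers the steady-state input from the state of a linear filter. Their error bounds assume that this map lies in the reproducing kernel Hilbert space of the kernel, or is a sample of the process. This article asks how smooth the map can be. Suppose that the exosystem evolves on a compact invariant manifold, is differentially observable from the steady-state input, and has largest contraction rate $\nu$. For a chain of identical lags with pole $-a$, we prove that the critical Hölder exponent is exactly $a/\nu$, for all large $a$ outside a countable set. Thus $\nu>0$ excludes the squared exponential kernel and limits the order of a Matérn kernel. For analytic almost periodic inputs, singularities in complex time give a second obstruction. On one orbit of a neutrally stable linear exosystem with a rational steady-state input, and for almost every filter of large enough dimension, the squared exponential space contains a steady-state map if and only if the input is a trigonometric polynomial. For two published benchmarks, a Duffing exosystem and a bioreactor, it contains none for any filter.

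## I. INTRODUCTION

A regulator that rejects a persistent exogenous signal must be able to generate the input that keeps the error at zero [2], [3]. When this input is a trigonometric polynomial, a linear internal model suffices [4]. For general inputs, Marconi, Praly and Isidori [5] used nonlinear Luenberger observers [6] to show that a suitable stable linear filter, followed by a continuous static map, serves the same purpose. We call the static map a *steady-state map*.

This map is rarely computable, so recent designs estimate it from data. Bin, Bernard and Marconi [7] use a parametric model set. Gentilini, Bin and Marconi [8] and Harry, Guay, Wang and Braatz [1] use Gaussian process ($\mathcal{GP}$) regression with the squared exponential (SE) kernel. Both works assume that the map has finite norm in the reproducing kernel Hilbert space (RKHS), and [1] also models it as a sample of the process. In [1], these hypotheses are offered as a way of dispensing with polynomial steady-state generators. However, the map is determined on the steady-state locus by the plant, the exosystem and the filter. To our knowledge, nobody has asked when it satisfies the hypotheses.

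The existing regularity results for the map are sufficient conditions. They give continuity [5], [6], a Lipschitz inverse under differential observability [9], and analyticity near certain equilibria [10]. The *forward* map, from the driving system to the filter state, is better understood. Its differentiability is governed by a ratio of exponents [11], [12], and it is generically an embedding for fast filters [13]. Roughness of the forward map does not imply roughness of the readout: if $W$ is nowhere differentiable, $x$ is still a linear function of $(x,W(x))$. Recent work on reservoir computing characterizes exact linear readouts [14] and bounds their error [15]. The fragility of asymptotic regulation under perturbations [16] is a different matter, since here the system is fixed and the map may depend on it.

This article establishes two obstructions.

1. **Contraction in the exosystem.** Consider the lag chain of [1], [8], with its pole placed at $-a$. Under differential observability on a compact invariant manifold, and for large $a$ outside a countable set, the steady-state map can have any smoothness below $a/\nu$ and none above it (Theorem 1). No hyperbolicity is assumed, and a longer chain does not raise the threshold.
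2. **Singularities in complex time.** An analytic almost periodic input with poles generically admits no entire steady-state map (Theorem 2). For rational inputs on an orbit of a neutrally stable linear exosystem, the SE hypothesis generically reduces to the polynomial condition of [4] (Corollary 2). It fails for every filter in Examples 2 and 3 of [1].

Both proofs find a free response $e^{Mt}\xi$ of the filter that the map must ignore, and conclude that its gradient is too degenerate to reproduce the input. Three ingredients are borrowed. The existence half of Theorem 1 combines standard arguments from [6], [9], [12]. Lemma 1 adapts Zalcman's rescaling [17], as a substitute for nonstationary normal forms [18]. Using branching in complex time to exclude single-valued relations is Ziglin's idea [19].

Section II states the problem, and Section III collects facts about kernels and contraction rates. Section IV proves the main results, and Section V applies them to examples. Section VI concludes.

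**Notations:** $\phi_t$ is the flow of the exosystem and $L$ is the Lie derivative along it. For real $m\ge1$, $C^m$ is the Hölder space with its usual norm, which for integer $m$ bounds the derivatives up to order $m$. A function on $\mathbb R^n$ is *entire* if it extends holomorphically to $\mathbb C^n$. $P_\lambda$ is the spectral projection of a matrix $M$ at the eigenvalue $\lambda$. The positive constant $C$ may change from line to line.

## II. PROBLEM FORMULATION

As in [1], consider
$$\dot z=f(z,y,w),\qquad \dot y=q(z,y,w)+b(w)u,\qquad \dot w=s(w),\qquad e=y-h(w),\tag{1}$$
with smooth data, scalar $u$ and $y$, and $b>0$. Constant uncertain parameters are included in $w$. The exosystem evolves on a compact set $\mathbb W$ with $\phi_t(\mathbb W)=\mathbb W$ for all $t\in\mathbb R$. We assume that the regulator equations on $\mathbb W$ have a smooth solution $z^\star(w)$, $u^\star(w)$.

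A *filter* is a controllable pair $(M,N)\in\mathbb R^{n\times n}\times\mathbb R^n$ with $M$ Hurwitz. The regulator is
$$\dot\eta=M\eta+Nu,\qquad u=-k_p\rho(e)e+\operatorname{sat}(\mu(\eta)),\tag{2}$$
where $k_p\geq0$, $\rho$ is smooth, and $\mu$ is the learned model. The *lag chain* is the filter
$$M=-aI+J,\qquad N=\operatorname{col}(0,\dots,0,1),\qquad a>0,\tag{3}$$
where $J$ has ones on the superdiagonal and zeros elsewhere. The simulations in [1], [8] take $a=1$.

The steady state of a filter is
$$\eta^\star(w)=\int_0^\infty e^{Mt}N\,u^\star(\phi_{-t}(w))\,dt,\qquad L\eta^\star=M\eta^\star+Nu^\star .\tag{4}$$
A *steady-state map* is any $\varpi:\mathbb R^n\to\mathbb R$ with $\varpi\circ\eta^\star=u^\star$ on $\mathbb W$. Its values off $\eta^\star(\mathbb W)$ are free. For a normed function space $\mathcal X$, put
$$E_{\mathcal X}(B)=\inf_{\|\mu\|_{\mathcal X}\le B}\ \max_{w\in\mathbb W}\big|\mu(\eta^\star(w))-u^\star(w)\big| .$$

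**Problem 1.** Determine the best smoothness that a steady-state map can have, and decide whether one belongs to the RKHS of a given kernel.

The two main theorems use one assumption each.

**Assumption 1** (Differential observability). $\mathbb W$ is a smooth compact submanifold of positive dimension, possibly with boundary, and $\mathcal O=\operatorname{col}(u^\star,Lu^\star,\dots,L^{n-1}u^\star)$ embeds $\mathbb W$ in $\mathbb R^n$.

**Assumption 2** (Almost periodic input). For some $w\in\mathbb W$, the signal $u_0(t)=u^\star(\phi_t(w))$ is nonconstant, real analytic and Bohr almost periodic.

## III. PRELIMINARIES

### A. Regularity imposed by a kernel

We use the following standard facts [20], [21].

For the SE kernel with length scale $\ell$, the squared norm of the RKHS $\mathcal H_{\rm SE}$ is proportional to $\int|\hat\mu(\omega)|^2e^{\ell^2|\omega|^2/2}d\omega$. Hence $\mathcal H_{\rm SE}$ consists of entire functions and embeds continuously in every $C^m$. Sample paths of the process are also entire almost surely. Each of the two hypotheses of [1] therefore requires an entire steady-state map.

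For the Matérn kernel of order $\alpha$, the RKHS is the Sobolev space $H^{\alpha+n/2}(\mathbb R^n)$. It embeds in $C^m$ for $m<\alpha$, and it contains the compactly supported $C^m$ functions for $m>\alpha+n/2$.

### B. Contraction rate of the exosystem

Let $\mathbb W$ be a manifold as in Assumption 1, and define
$$\Lambda(t)=\max_{w\in\mathbb W}\big\|D\phi_{-t}(w)|_{T_w\mathbb W}\big\|,\qquad \nu=\lim_{t\to\infty}\frac{\log\Lambda(t)}{t}.$$
The function $\Lambda$ is submultiplicative, so the limit exists and $\Lambda(t)\ge e^{\nu t}$. Since $\phi_{-t}$ maps $\mathbb W$ onto itself, comparing volumes gives $\nu\ge0$. By Schreiber's theorem [22], $\nu$ is the supremum, over ergodic invariant measures, of the top Lyapunov exponent of the reversed flow.

Fix a finite atlas. For each $w\in\mathbb W$ and each unit tangent vector $v$, a straight segment in a chart gives a curve $\gamma:[0,h_0]\to\mathbb W$ with $\gamma(0)=w$ and $\gamma'(0)=\pm v$. The number $h_0$ and the bounds on all derivatives of $\gamma$ can be taken independent of $(w,v)$. We call these curves *chart segments*.

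**Lemma 1.**

(i) If $\nu''>\nu$, $m\ge1$ and $g$ is smooth, then $\|g\circ\phi_{-t}\|_{C^m(\mathbb W)}\le Ce^{m\nu''t}$ for $t\ge0$.

(ii) If $\nu/2<\nu'<\nu$, there is a smooth curve $\psi:[0,\infty)\to\mathbb W$ with $|\psi'(0)|=1$ such that
$$|\partial_x^k\,\phi_t(\psi(x))|\le C_ke^{-k\nu't}\qquad(t\ge0,\ x\ge0,\ k\ge1).\tag{5}$$

The Appendix proves this lemma. By the chain rule, (5) also holds for $g(\phi_t(\psi(x)))$ whenever $g$ is smooth.

## IV. REGULARITY OF THE STEADY-STATE MAP

### A. The critical exponent

Fix $\nu'$ and $\psi$ as in Lemma 1(ii), and let $U(t,x)=u^\star(\phi_t(\psi(x)))$ for $t\in\mathbb R$. A *difference of order $Q$* is a functional $\Delta g=\sum_j\alpha_jg(x_j)$, with finitely many nodes $x_j\ge0$ and real weights, that annihilates polynomials of degree less than $Q$.

For such a difference, $D(t)=\Delta U(t,\cdot)$ is bounded on $\mathbb R$. By Taylor's formula and (5), it is $O(e^{-Q\nu't})$ as $t\to\infty$. The next lemma shows that these rapidly decaying inputs excite every free response of the filter.

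**Lemma 2.** Let Assumption 1 hold, let the filter be (3), and fix $Q\geq1$. For all but countably many $a\in(0,Q\nu')$, there are differences $\Delta_1,\dots,\Delta_n$ of order $Q$ such that
$$\xi_i=\int_{-\infty}^{\infty}e^{-Mt}N\,D_i(t)\,dt,\qquad D_i(t)=\Delta_iU(t,\cdot),$$
form a basis of $\mathbb R^n$.

*Proof:* We first show that $\mathcal F=\operatorname{span}\{U(t,\cdot):t\in\mathbb R\}$ has infinite dimension. Suppose not. Then $\mathcal F$ is closed under pointwise limits, so it contains the functions $\partial_t^jU(t,\cdot)=L^ju^\star(\phi_t(\psi(\cdot)))$.

Every element of $\mathcal F$ is bounded on $[0,\infty)$ and has bounded second derivative. The seminorm $\sup|g''|$ therefore vanishes only on constants. Finite dimensionality gives
$$|g'(0)|\le C\sup|g''|\qquad(g\in\mathcal F).$$
Apply this to the components of $\mathcal O\circ\phi_t\circ\psi$ and use (5) with $k=2$. Since $\mathcal O$ is an immersion, $|(\phi_t\circ\psi)'(0)|\le Ce^{-2\nu't}$. Then $1=|\psi'(0)|\le C\Lambda(t)e^{-2\nu't}\to0$, a contradiction.

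Row rank equals column rank, so $\operatorname{span}\{U(\cdot,x):x\ge0\}$ also has infinite dimension. Being a difference of order $Q$ imposes only $Q$ linear conditions. We can therefore choose $\Delta_1,\dots,\Delta_n$, independently of $a$, with $D_1,\dots,D_n$ linearly independent.

The transforms $F_i(a)=\int e^{at}D_i(t)\,dt$ are analytic on $0<\operatorname{Re}a<Q\nu'$. They are linearly independent by uniqueness of the Laplace transform, so their Wronskian has only isolated zeros. Finally,
$$\xi_i=\sum_{k=0}^{n-1}\frac{(-1)^k}{k!}F_i^{(k)}(a)\,J^kN,$$
so $\det[\xi_1,\dots,\xi_n]$ is a nonzero constant multiple of that Wronskian. $\square$

**Theorem 1.** Let Assumption 1 hold, let the filter be (3), and put $r=a/\nu$, with $r=\infty$ if $\nu=0$. There are $a_0>\nu$ and a countable set $\mathcal A$ with the following properties.

(i) If $a>a_0$, there is a compactly supported steady-state map that belongs to $C^m$ for every $m<r$.

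(ii) Let $a>\nu>0$, $a\notin\mathcal A$ and $m>r$. For every $p>r/\min\{m-r,1\}$ there is $c>0$ such that
$$E_{C^m}(B)\ge cB^{-p}\qquad(B\ge1).$$
In particular, no steady-state map is of class $C^m$ on a neighbourhood of $\eta^\star(\mathbb W)$.

(iii) If $\nu>0$, $a>a_0$, $a\notin\mathcal A$ and $r<m\le r+1$, then
$$E_{C^m}(B)=B^{-r/(m-r)+o(1)}\qquad(B\to\infty).$$

*Proof of (i):* We have $\|e^{Mt}\|\le C(1+t)^ne^{-at}$. By Lemma 1(i), the integral (4) defines a $C^m$ map for every $1\le m<r$.

Let $\mathbf e_1=\operatorname{col}(1,0,\dots,0)$. Since $\mathbf e_1^\top M^jN=0$ for $j\le n-2$, differentiating the first component of (4) along the flow gives
$$a^n\mathbf e_1^\top M^j\eta^\star=\int_0^\infty\frac{a^nt^{n-1}e^{-at}}{(n-1)!}\,(L^ju^\star)\circ\phi_{-t}\,dt,\qquad0\le j<n.$$
The weight is a probability density that concentrates at $t=0$ as $a\to\infty$. By Lemma 1(i), the right side converges to $L^ju^\star$ in $C^1(\mathbb W)$. Embeddings form a $C^1$-open set. Hence, for $a$ larger than some $a_0>\nu$, a linear image of $\eta^\star$ is an embedding, and so is $\eta^\star$.

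Near each point of $\mathbb W$, choose a coordinate projection $\pi:\mathbb R^n\to\mathbb R^{\dim\mathbb W}$ for which $\pi\circ\eta^\star$ is a local diffeomorphism. At boundary points, first extend $\eta^\star$ across the boundary with the same regularity. The function $u^\star\circ(\pi\circ\eta^\star)^{-1}\circ\pi$ is a local steady-state map of class $C^m$ for all $m<r$. A finite smooth partition of unity joins these local maps.

*Proof of (ii):* Fix one curve $\psi$ for each rational $\nu'\in(\nu/2,\nu)$. Let $\mathcal A$ be the union of the exceptional sets of Lemma 2 over these $\nu'$ and all $Q$. Given $a$, $m$ and $p$, choose a rational $\nu'$ so close to $\nu$ that
$$a/\nu'\notin\mathbb Z,\qquad \beta:=\min\{m\nu'-a,\ \nu'\}>0,\qquad a/\beta<p.$$
Choose $Q$ with $Q\nu'\ge a+\nu'$, and take $\Delta_i$ and $\xi_i$ from Lemma 2.

Let $\|\mu\|_{C^m}\le B$ and $\varepsilon=\max_{\mathbb W}|\mu\circ\eta^\star-u^\star|$. Below, $t\ge1$, the variable $x$ ranges over the nodes of the $\Delta_i$, and no constant depends on $\mu$, $B$ or $t$.

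*Step 1: expansion of the filter state.* The function $H(t,x)=\eta^\star(\phi_t(\psi(x)))$ satisfies $\partial_tH=MH+NU$. By (4),
$$\Delta_iH(t,\cdot)=\int_{-\infty}^te^{M(t-\theta)}ND_i(\theta)\,d\theta=e^{Mt}\xi_i+O(e^{-Q\nu't}).\tag{6}$$
Taylor's formula and (5) give
$$U(t,x)-U(t,0)=\sum_{1\le k<Q}U_k(t)x^k+O(e^{-Q\nu't}),\qquad U_k(t)=O(e^{-k\nu't}).$$
For an input $v(t)=O(e^{-\kappa t})$ with $\kappa\ne a$, the filter has a solution that is $O(e^{-\kappa t})$. It is $\int_0^te^{M(t-\theta)}Nv\,d\theta$ if $\kappa<a$, and $-\int_t^\infty e^{M(t-\theta)}Nv\,d\theta$ if $\kappa>a$. Any other solution differs from it by a free response. Consequently,
$$\delta(t,x):=H(t,x)-H(t,0)=P(t,x)+O(t^ne^{-at}),\tag{7}$$
where $P(t,x)=\sum_{1\le k<Q}H_k(t)x^k$ and $H_k(t)=O(e^{-k\nu't})$. In particular, $\delta$ and $P$ are $O(e^{-\nu't})$.

*Step 2: the gradient is small.* Put $G(t)=\nabla\mu(H(t,0))$, a row vector. We claim that
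$$\mu(H(t,x))=\mu(H(t,0))+G(t)\delta+\sum_{2\le j<m}\frac{D^j\mu(H(t,0))[P,\dots,P]}{j!}+O\big(Bt^ne^{-(a+\beta)t}\big).\tag{8}$$
Indeed, the Taylor remainder is $O(Be^{-m\nu't})$. By (7), replacing $\delta$ with $P$ in a term of degree at least two costs $O(Bt^ne^{-(a+\nu')t})$.

The sum in (8) is a polynomial in $x$ whose coefficient of $x^k$ is $O(Be^{-k\nu't})$. Applying $\Delta_i$ to it leaves $O(Be^{-Q\nu't})$. Applying $\Delta_i$ to the left side of (8) gives $D_i(t)+O(\varepsilon)$. Together with (6), this yields
$$|G(t)e^{Mt}\xi_i|\le C\big(\varepsilon+Bt^ne^{-(a+\beta)t}\big),\qquad i=1,\dots,n.$$
The $\xi_i$ form a basis and $\|e^{-Mt}\|\le Ct^ne^{at}$. Therefore
$$|G(t)|\le Ct^{2n}\big(\varepsilon e^{at}+Be^{-\beta t}\big).\tag{9}$$

*Step 3: the gradient cannot be small.* The differential of $u^\star|_{\mathbb W}$ cannot vanish along an orbit segment $\{\phi_t(w):0\le t\le1\}$. Otherwise, differentiating $d(u^\star\circ\phi_t)(w)=0$ in $t$ would give $d\mathcal O(w)=0$. By compactness there is $c_0>0$ such that every interval $[T,T+1]$ contains a time $t$ at which $w=\phi_t(\psi(0))$ satisfies $|du^\star(w)|\ge c_0$.

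Along a suitable chart segment from this $w$, we have $|u^\star(\gamma(h))-u^\star(w)|\ge c_0h/2$ for $h\le h_1$, with $h_1>0$ uniform. Since $a>\nu$, the map $\eta^\star$ is $C^1$. Hence
$$c_0h/2\le2\varepsilon+C|G(t)|h+CBh^{\min\{m,2\}}.$$
Take $h=h_1e^{-\nu t}$ and divide by $h$. Using (9), $a>\nu$ and $(\min\{m,2\}-1)\nu\ge\beta$, we obtain
$$1\le CT^{2n}\big(\varepsilon e^{aT}+Be^{-\beta T}\big)\qquad(T\ge1).$$

Choose $a'>a$ and $0<\beta'<\beta$ with $a'/\beta'\le p$. Then $1\le C_1(\varepsilon e^{a'T}+Be^{-\beta'T})$ for some $C_1\ge e^{\beta'}$. Setting $T=\log(2C_1B)/\beta'$ gives $\varepsilon\ge(2C_1)^{-1}(2C_1B)^{-p}$. The last assertion of (ii) follows after multiplying a local map by a cutoff function.

*Proof of (iii):* The lower bound is (ii). For the upper bound, fix a noninteger $m'\in(1,r)$. Convolve the map from (i) with a mollifier of width $h$ that has enough vanishing moments. The uniform error is $O(h^{m'})$ and the $C^m$ norm is $O(h^{m'-m})$. Thus $E_{C^m}(B)\le CB^{-m'/(m-m')}$, and $m'$ can be arbitrarily close to $r$. $\square$

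Section III-A now gives a rule for choosing the kernel.

**Corollary 1.** In the setting of Theorem 1, let $\nu>0$, $a>a_0$ and $a\notin\mathcal A$. No steady-state map is entire, and $E_{\mathcal H_{\rm SE}}(B)\ge c_pB^{-p}$ for $B\geq 1$ and every $p>a/\nu$. The Matérn RKHS of order $\alpha$ contains a steady-state map if $\alpha+n/2<a/\nu$, and contains none if $\alpha>a/\nu$.

**Remark 1.** The exceptional set cannot be removed. Suppose that $(v,Lv,\dots,L^{n-1}v)$ is an embedding, and let $u^\star=(L+a)^nv$ for one large $a$. Assumption 1 holds because $a^{-n}u^\star$ is $C^n$-close to $v$. For that $a$, the map $\eta^\star=\operatorname{col}(v,\dots,(L+a)^{n-1}v)$ is a smooth embedding, so a smooth steady-state map exists.

When the contraction comes from a cycle, the loss of smoothness extends to almost all filters. The next result does not require $\mathbb W$ to be a manifold.

**Proposition 1.** Let $w^0(\cdot)$ and $w^1(\cdot)$ be trajectories in $\mathbb W$ with $w^1(t)-w^0(t)\to0$ exponentially. Suppose that $w^0$ is periodic and has exactly one Floquet multiplier, counted with multiplicity, in the open unit disc. Put $u_j=u^\star(w^j)$, and suppose that $u_0$ is nonconstant and $u_1\not\equiv u_0$. Then, for every $n$ and Lebesgue almost every filter, no steady-state map is $C^\infty$.

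*Proof:* Doubling the period $T$ if necessary, write the multiplier as $e^{-\kappa T}$ with $\kappa>0$. The strong stable manifold of $\phi_T$ at $w^0(0)$ is a smooth curve. By Sternberg's theorem [23], $\phi_T$ is smoothly conjugate on it to its linear part. Hence, for every $Q$,
$$d(t):=u_1(t)-u_0(t)=\sum_{1\le k<Q}V_k(t)e^{-k\kappa t}+R(t),\qquad R(t)=O(e^{-Q\kappa t})\quad(t\ge0),$$
with $T$-periodic $V_k$. The transform $\hat d(\lambda)=\int_{\mathbb R}e^{-\lambda t}d(t)\,dt$ converges for $-\kappa<\operatorname{Re}\lambda<0$ and is not identically zero. It continues meromorphically to $\operatorname{Re}\lambda<0$ through
$$\hat d(\lambda)=\int_{-\infty}^0e^{-\lambda t}d(t)\,dt+\sum_{1\le k<Q}\frac{\int_0^Te^{-(\lambda+k\kappa)t}V_k(t)\,dt}{1-e^{-(\lambda+k\kappa)T}}+\int_0^\infty e^{-\lambda t}R(t)\,dt .$$

For almost every filter, the eigenvalues $\lambda_i$ are simple, $\operatorname{Re}\lambda_i\notin-\kappa\mathbb N$, and $\hat d(\lambda_i)\ne0$. After discarding countably many further null sets, the equation
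$$e^{\lambda_iT}=e^{(-k\kappa+\sum_l\alpha_l\lambda_l)T}$$
has only the trivial solution in nonnegative integers $k,\alpha_1,\dots,\alpha_n$.

Put $\eta_j=\eta^\star(w^j)$. For large $Q$, variation of constants gives
$$\eta_1(t)-\eta_0(t)=\sum_{1\le k<Q}h_k(t)e^{-k\kappa t}+\sum_ie^{\lambda_it}\hat d(\lambda_i)P_{\lambda_i}N+O(e^{-Q\kappa t}),$$
with $T$-periodic $h_k$. Suppose that $\varpi$ is smooth. Set $t=\theta+jT$, and expand the identity $\varpi(\eta_1)=u_1$ about $\eta_0(\theta)$ to high order. We obtain a finite linear combination of geometric sequences in $j$ that is $o(|e^{\lambda_iT}|^j)$ for every $i$. The coefficient of $(e^{\lambda_iT})^j$ must therefore vanish. This coefficient is
$$e^{\lambda_i\theta}\hat d(\lambda_i)\nabla\varpi(\eta_0(\theta))P_{\lambda_i}N.$$
The vectors $P_{\lambda_i}N$ form a basis, so $\nabla\varpi(\eta_0)\equiv0$. Then $u_0$ is constant, a contradiction. $\square$

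### B. Singularities in complex time

If $\nu=0$, Theorem 1(i) gives a $C^\infty$ map. We now show that the SE kernel can still fail.

Under Assumption 2, put $\eta_0(t)=\eta^\star(\phi_t(w))$. Let $\mathcal M$ be the additive group generated by the Fourier exponents of $u_0$. The function $\eta_0$ is real analytic and almost periodic, with exponents in $\mathcal M$.

A *return loop* is a closed path $\gamma$ in the complex $t$-plane, based at $0$, along which the germ of $u_0$ continues analytically back to itself. Define
$$\Pi_\gamma(\lambda)=\oint_\gamma e^{-\lambda t}u_0(t)\,dt,\qquad \xi_\gamma=\Pi_\gamma(M)N\in\mathbb C^n .$$

**Lemma 3.** Under Assumption 2, an entire steady-state map satisfies, for every return loop,
$$\varpi\big(\eta_0(t)+\zeta e^{Mt}\xi_\gamma\big)=u_0(t)\qquad(t\in\mathbb R,\ \zeta\in\mathbb C).\tag{10}$$

*Proof:* We have $e^{-Mt}\eta_0(t)=\eta_0(0)+\int_0^te^{-M\theta}Nu_0(\theta)\,d\theta$. Continuation $j$ times along $\gamma$ therefore changes $\eta_0$ into $\eta_0+je^{Mt}\xi_\gamma$. It preserves the identity $\varpi(\eta_0)=u_0$. Thus (10) holds for $\zeta=0,1,2,\dots$, first near $t=0$ and then on $\mathbb R$ by analyticity.

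Write the difference of the two sides of (10) as $\sum_{l\ge1}g_l(t)\zeta^l$. For each $Q$, the partial sum of degree $Q$ is $O(\|e^{Mt}\|^{Q+1})$ at $\zeta=0,\dots,Q$ as $t\to\infty$. By interpolation, so are its coefficients. Hence each $g_l$ decays faster than every exponential.

On the other hand, $l!\,g_l(t)=D^l\varpi(\eta_0(t))[e^{Mt}\xi_\gamma,\dots,e^{Mt}\xi_\gamma]$. This is a finite sum of terms $t^ke^{-\kappa t}A_{\kappa,k}(t)$, with distinct real pairs $(\kappa,k)$ and almost periodic $A_{\kappa,k}$. If some $A_{\kappa,k}$ were nonzero, the nonzero one with the dominant prefactor would tend to zero. A nonzero almost periodic function cannot do so. Hence $g_l\equiv0$. $\square$

**Theorem 2.** Under Assumption 2, no steady-state map is entire if any one of the following conditions holds.

(i) The signal $u_0$ is meromorphic on $\mathbb C$ and has a simple pole.

(ii) Some set of vectors $\xi_\gamma$ spans an $M$-invariant subspace of $\mathbb C^n$ of codimension at most one.

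(iii) No two distinct eigenvalues of $M$ differ by an element of $i\mathcal M$, and $\det(\lambda I-M)$ and the functions $\Pi_\gamma$ have at most one common zero, counted with multiplicity.

*Proof:* Suppose that $\varpi$ is entire.

(i) Let $\gamma$ encircle only the simple pole $t_*$. Continue (10) in $t$ along a path that tends to $t_*$. On this path,
$$e^{-Mt}\eta_0(t)=\frac{\log(t-t_*)}{2\pi i}\,\xi_\gamma+O(1).$$
Take $\zeta=-\log(t-t_*)/(2\pi i)$. The left side of (10) stays bounded while the right side diverges.

(ii) Let $V$ be the subspace, and put $G(t)=\nabla\varpi(\eta_0(t))$. Differentiating (10) at $\zeta=0$ gives
$$G(t)e^{Mt}\xi_\gamma=0.\tag{11}$$
Since $e^{Mt}V=V$, every $G(t)$ annihilates $V$. Also $\dot u_0=G\dot\eta_0$, so $G\not\equiv0$. Thus $V$ is the kernel of a real row vector $l$, with $lM=\lambda l$ and $G(t)=g(t)l$.

The scalar $\chi=l\eta_0$ satisfies $\dot\chi=\lambda\chi+lNu_0$ and $\dot u_0=g\dot\chi$. Hence
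$$\ddot\chi=(\lambda+lN\,g(t))\dot\chi .$$
It follows that $\dot\chi$ never changes sign. A monotone almost periodic function is constant, so $\dot\chi\equiv0$ and $\dot u_0\equiv0$, a contradiction.

(iii) Let $V$ be the smallest $M$-invariant subspace that contains all $\xi_\gamma$. By controllability, $p\mapsto p(M)N$ identifies $\mathbb C[\lambda]/(\det(\lambda I-M))$ with $\mathbb C^n$. It identifies $V$ with the ideal generated by the $\Pi_\gamma$. The codimension of $V$ is therefore the number of common zeros, which is at most one.

Expand (11) as
$$\sum_{\lambda,k}\frac{t^k}{k!}e^{\lambda t}\,G(t)(M-\lambda I)^kP_\lambda\xi_\gamma=0 .$$
As in Lemma 3, the group of terms with given $(\operatorname{Re}\lambda,k)$ vanishes separately. The Fourier exponents of $G$ lie in $\mathcal M$. Within a group, after removing the common prefactor, the terms have exponents in the disjoint cosets $\operatorname{Im}\lambda+\mathcal M$. So each term vanishes. Thus $G(t)$ annihilates $V$, and the argument of (ii) applies. $\square$

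**Corollary 2.** Let $\dot w=Sw$, where $S$ is diagonalizable with imaginary spectrum. Let $\mathbb W$ be the closure of one orbit, and let $u^\star$ be rational with a denominator that does not vanish on $\mathbb W$. Write $u_0$ for the input along this orbit.

(i) If $u_0$ is a trigonometric polynomial with $d$ exponents, then $\mathcal H_{\rm SE}$ contains a steady-state map for every filter with $n\ge d$ and every length scale.

(ii) Otherwise, for every $n$ and almost every filter, no steady-state map is entire. For the lag chain, this holds for all but finitely many $a$.

*Proof:* (i) If $u_0=\sum_{j=1}^dc_je^{i\omega_jt}$, then $\eta_0=\sum_jc_je^{i\omega_jt}v_j$ with $v_j=(i\omega_jI-M)^{-1}N$. The $v_j$ are linearly independent, by controllability and $n\ge d$. Choose a linear form equal to one on each $v_j$, and a Hermitian inner product that makes the $v_j$ orthonormal. Their real parts give a row $\Psi$ and a matrix $R\succ0$ with $\Psi\eta_0=u_0$ and $\eta_0^\top R\eta_0\equiv c$. For every $\epsilon>0$,
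$$\varpi(\eta)=\Psi\eta\,\exp\big(-\epsilon(\eta^\top R\eta-c)\big)$$
is a steady-state map. Its Fourier transform is a linear form times $\exp(-\omega^\top R^{-1}\omega/(4\epsilon))$. Hence $\varpi\in\mathcal H_{\rm SE}$ for small $\epsilon$.

(ii) The signal $u_0$ is a quotient of finite exponential sums with constant coefficients. By Ritt's theorem [24], an entire quotient of this kind is itself such a sum. A sum that is bounded on $\mathbb R$ is a trigonometric polynomial. So $u_0$ must have a pole $t_*$.

A loop around $t_*$ gives $\Pi_\gamma(\lambda)=e^{-\lambda t_*}p(\lambda)$ for a nonzero polynomial $p$. Theorem 2(iii) applies unless $M$ has an eigenvalue at a root of $p$, or two distinct eigenvalues that differ by an element of the countable set $i\mathcal M$. These conditions define a null set. For the lag chain, they reduce to $p(-a)=0$. $\square$

### C. Consequence for the regulation error

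If an RKHS $\mathcal X$ contains no steady-state map, weak compactness of its balls gives $E_{\mathcal X}(B)>0$ for every $B$. This error carries over to the closed loop once training stops.

**Proposition 2.** Let $\mathcal X$ embed continuously in $C^1$, and let the saturation clip at a level above $\max_{\mathbb W}|u^\star|$. Consider a forward complete solution of (1), (2) with a fixed model satisfying $\|\mu\|_{\mathcal X}\le B$, where $B\ge1$. Suppose that $w(\cdot)$ has $\omega$-limit set $\mathbb W$ and that $\limsup|z-z^\star(w)|\le g_0\limsup|e|$. Then
$$\limsup_{t\to\infty}|e(t)|\ge c\,\frac{E_{\mathcal X}(B)^2}{k_p+B},$$
where $c>0$ may depend on $g_0$ but not on $\mu$, $B$ or $k_p$.

*Proof:* Put $\delta=\limsup|e|$. Since $E_{\mathcal X}(B)\le\max|u^\star|$, we may assume $\delta\le1$. We have $\dot e=b(u-u^\star)+O(|z-z^\star|+|e|)$. The coordinate $\bar\eta=\eta-\eta^\star-Ne/b$ of [1] then obeys $\dot{\bar\eta}=M\bar\eta+O(|z-z^\star|+|e|)$. Hence $\limsup|\eta-\eta^\star|\le C\delta$, and
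$$\dot e=b\,v+O\big((k_p+B)\delta\big)+o(1),\qquad v=\operatorname{sat}(\mu(\eta^\star))-u^\star .$$
The signal $v$ is $CB$-Lipschitz in time, and $\varepsilon:=\limsup|v|$ satisfies $E_{\mathcal X}(B)/C\le\varepsilon\le C$. There are therefore arbitrarily late intervals of length $\varepsilon/(CB)$ on which $v$ has one sign and $|v|\ge\varepsilon/2$. Integrating $\dot e$ over them gives $\varepsilon^2\le CB\delta+C\varepsilon(k_p+B)\delta$, which proves the claim. $\square$

**Remark 2.** Proposition 2 concerns a fixed model. A model that is continually refitted on a sliding window can follow the input locally without approximating any global map. Our results therefore do not contradict the simulations in [1].

## V. EXAMPLES

The first three examples are those of [1]. In each, the parameters are fixed and $\mathbb W$ is a single periodic orbit. A negative conclusion then holds for every larger $\mathbb W$.

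### A. Example 1: Controlled Lorenz system

The input is a trigonometric polynomial with exponents among $\pm\sigma$ and $\pm3\sigma$. By Corollary 2(i), $\mathcal H_{\rm SE}$ contains a steady-state map for every filter with $n\ge4$. (The matrix printed for this example in [1] has a zero in position $(9,10)$, which makes the pair uncontrollable. We read it as a misprint for (3).)

### B. Example 2: Duffing exosystem

Here $\dot w_1=w_2$ and $\dot w_2=-w_1-w_1^3$. On any nonzero orbit,
$$u_0=w_2-w_2^2-z_0w_1,$$
where $z_0$ is the periodic solution of $\dot z=-2z+3w_1$. The function $w_1$ is a rescaled Jacobi function $\operatorname{cn}$, so it is elliptic with simple poles.

Take a pole $t_0$ with residue $\varrho$, a nonzero complex period $\omega$, and $t_1=t_0+\omega$. Let $\gamma_j$ be a loop based at $0$ that winds once around $t_j$ and around no other pole. Put
$$\alpha_j=6\pi i\varrho\,e^{2t_j},\qquad \beta_j=2\pi i\varrho\,e^{-(\lambda+2)t_j}.$$
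Continuation along $\gamma_j$ sends the branch $z_0+\zeta e^{-2t}$ to $z_0+(\zeta+\alpha_j)e^{-2t}$. When started on that branch, the integral of $e^{-\lambda t}u_0$ along $\gamma_j$ equals $I_j-\zeta\beta_j$, with $I_j$ independent of $\zeta$.

The commutator $\gamma=\gamma_0\gamma_1\gamma_0^{-1}\gamma_1^{-1}$ is therefore a return loop, and
$$\Pi_\gamma(\lambda)=I_0+(I_1-\alpha_0\beta_1)-(I_0-\alpha_1\beta_0)-I_1=12\pi^2\varrho^2e^{2\omega-\lambda t_0}\big(e^{-(\lambda+4)\omega}-1\big).$$
In particular, $u_0$ is nonconstant.

Let $V$ be the span of the resulting vectors $\xi_\gamma$, over all $t_0$ and $\omega$. Let $\omega_1,\omega_2$ generate the period lattice. Shifting $t_0$ shows that $V$ is invariant under $e^{-M\omega_1}$ and $e^{-M\omega_2}$. Since $\omega_1/\omega_2\notin\mathbb R$, the map $\lambda\mapsto(e^{-\lambda\omega_1},e^{-\lambda\omega_2})$ is an injective immersion. By Hermite interpolation, $M$ is a polynomial in these two matrices. So $V$ is $M$-invariant.

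The only common zero of the functions $\Pi_\gamma$ above is the simple zero $\lambda=-4$. Thus $V$ has codimension at most one. By Theorem 2(ii), **no filter of any dimension admits an entire steady-state map**.

### C. Example 3: Continuous fermenter

With the substrate held at its set point $S_p$, the biomass and product equations do not involve the disturbance. They have a positive equilibrium, with biomass $X^\star\approx4.8$, at which the growth rate equals the dilution rate. The ideal feed concentration, before actuator limits, is
$$u_0(t)=S_p+\frac{X^\star}{0.4+0.2\sin(0.8t)} .$$
Its poles are simple. By Theorem 2(i), again **no filter admits an entire steady-state map**.

A different kernel removes the difficulty. The pair $(u_0,\dot u_0)$ embeds the exosystem circle, and $\nu=0$. By Theorem 1(i), a sufficiently fast lag chain with $n\ge2$ has a steady-state map in every Matérn RKHS.

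### D. Example 4: Double-well exosystem

Take $\dot y=u-w_1$ and $e=y$, with
$$\dot w_1=w_2,\qquad\dot w_2=w_1-w_1^3,\qquad \mathbb W=\{2w_2^2-2w_1^2+w_1^4\le1\}.$$
Then $u^\star=w_1$, and Assumption 1 holds for $n\ge2$. Every ergodic measure is carried by an equilibrium or a periodic orbit. The exponents are $\pm1$ at the saddle and zero elsewhere, so $\nu=1$.

For large $a$ outside a countable set, the critical smoothness of the steady-state map of the lag chain is therefore exactly $a$. This is so although all the data are polynomial and the input satisfies the polynomial equation $\ddot u=u-u^3$.

## VI. CONCLUSION

The regularity assumed by $\mathcal{GP}$ regulators depends on the dynamics of the exosystem. Under differential observability on a compact invariant manifold, a fast lag chain with a nonexceptional pole has critical exponent $a/\nu$. This ties the admissible Matérn order to the filter bandwidth. For analytic almost periodic inputs, branching in complex time can exclude the SE kernel even when $\nu=0$. Of the three examples in [1], only the polynomial one admits a steady-state map in $\mathcal H_{\rm SE}$. The exact exponent for filters with unequal decay rates, and the exact decay of $E_{\mathcal H_{\rm SE}}(B)$, remain open.

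## VII. APPENDIX

### A. Proof of Lemma 1

Fix $t_0>0$ and $\theta>1$ with $\Lambda(t_0)<\theta^2$. For a smooth curve $y_0$ in $\mathbb W$, put $y_i=\phi_{-it_0}\circ y_0$. Suppose that, for some $\delta>0$,
$$\|y_i'\|_\infty\le A_1\delta\theta^i\quad(0\le i\le j),\qquad\|y_0^{(k)}\|_\infty\le A_k\delta^k\quad(k\ge2).$$
We claim that
$$\|y_i^{(k)}\|_\infty\le C_k(\delta\theta^i)^k\qquad(0\le i\le j,\ k\ge1),\tag{12}$$
with $C_k$ independent of $i$, $j$ and $\delta$.

Extend $\mathbb W$ slightly across its boundary, and let $\pi$ be the nearest-point retraction onto the extension. On $\mathbb W$, the map $\phi_{-t_0}\circ\pi$ agrees with $\phi_{-t_0}$, and its full Jacobian has norm at most $\Lambda(t_0)$. The higher-order chain rule gives
$$\|y_{i+1}^{(k)}\|_\infty\le\Lambda(t_0)\|y_i^{(k)}\|_\infty+C\sum_{\substack{k_1+\dots+k_l=k\\ l\ge2,\ k_1,\dots,k_l\geq1}}\|y_i^{(k_1)}\|_\infty\cdots\|y_i^{(k_l)}\|_\infty .$$
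Let $k\ge2$ and assume (12) for lower orders. Then $b_i=(\delta\theta^i)^{-k}\|y_i^{(k)}\|_\infty$ satisfies $b_{i+1}\le\Lambda(t_0)\theta^{-k}b_i+C$. The coefficient is less than one, so (12) follows by induction on $k$.

*Part (i).* Choose $t_0$ with $\Lambda(t_0)<\theta:=e^{\nu''t_0}$. Apply (12), with $\delta=1$, to straight segments in the charts. Polarization converts the directional bounds into bounds on all partial derivatives. Composing with $\phi_{-t}$, $0\le t\le t_0$, and with $g$ proves (i) for integer $m$. Interpolation gives the remaining $m$.

*Part (ii).* Since $2\nu'>\nu$, we can choose $t_0$ so that $\theta=e^{\nu't_0}$ satisfies $\Lambda(t_0)<\theta^2$. Put $\Lambda_j=\Lambda(jt_0)$. Then $\Lambda_j\theta^{-j}\ge e^{(\nu-\nu')jt_0}\to\infty$. Hence infinitely many $j$ satisfy
$$\Lambda_i\theta^{-i}\le\Lambda_j\theta^{-j}\qquad(0\le i\le j).$$

For such $j$, take a chart segment $\gamma_j$ whose initial point and direction attain $\Lambda_j$. Define $y_0(x)=\gamma_j(x/\Lambda_j)$ on $[0,h_0\Lambda_j]$. Then
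$$\|y_i'\|_\infty\le C\Lambda_i/\Lambda_j\le C\theta^{i-j},\qquad\|y_0^{(k)}\|_\infty\le C_k\theta^{-jk}.$$
So (12) applies with $\delta=\theta^{-j}$. The curve $\psi_j=y_j$ satisfies $|\psi_j'(0)|=1$ and
$$\|(\phi_{lt_0}\circ\psi_j)^{(k)}\|_\infty=\|y_{j-l}^{(k)}\|_\infty\le C_k\theta^{-kl}\qquad(0\le l\le j).$$
By the Arzelà–Ascoli theorem, a subsequence of the $\psi_j$ converges with all derivatives on compact subsets of $[0,\infty)$. Its limit $\psi$ has $|\psi'(0)|=1$ and satisfies (5) at the times $lt_0$. Composing with $\phi_t$, $0\le t\le t_0$, gives (5) at all times. $\square$
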